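# THE WORST CASE NUMBER OF ITERATIONS FOR QUARTIMAX AND VARIMAX ROTATION

Claude

*Autonomous unpublished manuscript*

Jennrich's basic singular value algorithm is stopped when an index of stationarity falls below a tolerance ε. Its worst case number of iterations is studied for quartimax rotation, varimax rotation, and the orthomax criteria between them. For $k\ge34$ factors, rows of length at most one, ε below a fixed negative power of $k$, and a parameter α at least equal to the orthomax weight, this number is shown to be $(1+\alpha)\min\{\varepsilon^{-2},\,2^{\Theta(k^2)}\varepsilon^{-1}\}$ up to a factor polynomial in $k$. The general $\varepsilon^{-2}$ bound for gradient methods is thus attained by varimax, apart from logarithms, with a number of factors of order $\sqrt{\log(1/\varepsilon)}$, and not with a number of smaller order. The slow examples have polynomially many rows, all of unit length. Their criterion has a ridge whose length can be exponential in $k^2$, and any ascent method that starts close enough to the identity and takes short steps must follow it. The lower bound, without the factor $1+\alpha$, also holds for the pairwise algorithm with any ordering of the pairs.

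Key words: factor analysis, quartimax, varimax, orthomax, singular value decomposition, pairwise methods, iteration complexity, lower bounds.

## 1. Introduction

Let $A$ be a $p$ by $k$ loading matrix whose rows have length at most one, and let $\mathcal M$ be the set of $k$ by $k$ orthogonal matrices. For $0\le\gamma\le1$ and $\Lambda=AT$, consider maximizing over $\mathcal M$ the orthomax criterion

$$f(T)=\frac1{4p}\sum_{r}\Big[\sum_i\lambda_{ir}^4-\frac\gamma p\Big(\sum_i\lambda_{ir}^2\Big)^2\Big].\tag{1}$$

Quartimax is the case $\gamma=0$ and varimax the case $\gamma=1$. We divide by $p$ so that repeating all the rows has no effect.

Let $G$ be the gradient of $f$ at $T$. The basic singular value (BSV) algorithm of Jennrich (2001), with parameter $\alpha\ge0$ and tolerance ε, repeats two steps.

(a) Stop if $v(T)=\|\mathrm{skm}(T'G)\|$ is less than ε.

(b) Otherwise move to $\tilde T=UV'$, where $UDV'$ is a singular value decomposition of $G+\alpha T$.

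Here skm is the skew-symmetric part, and $\|\cdot\|$ and $(\cdot,\cdot)$ are the Frobenius norm and product. The update $\tilde T$ maximizes $(G+\alpha T,\cdot)$ over $\mathcal M$.

Jennrich proved that for large α the algorithm is monotone and all its limit points are stationary. He gave no bound on the number of iterations. He expected that the algorithm might be very slow on some problems, and that pairwise algorithms would usually be faster. We ask how good a bound can be added to his theorem.

Let $N$ be the largest number of iterations made before stopping, taken over all $p$, all $A$, and all starting values, for given $k$, ε, α, and γ.

*Theorem 1.* There is an absolute constant $C$ such that for $k\ge34$, $0<\varepsilon\le k^{-C}$, $0\le\gamma\le1$, and $\alpha\ge\gamma$,

$$k^{-C}\min\Big\{\frac1{\varepsilon^2},\frac{2^{k^2/500}}{\varepsilon}\Big\}\ \le\ \frac N{1+\alpha}\ \le\ \min\Big\{\frac1{\varepsilon^2},\frac{2^{4k^2}}{\varepsilon}\Big\}.\tag{2}$$

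To see what this says, fix α and let $\varepsilon\to0$. If $k^2=o(\log(1/\varepsilon))$, then $N=\varepsilon^{-1+o(1)}$. If $k$ is the least integer with $k^2\ge500\log_2(1/\varepsilon)$, then $N$ is $\varepsilon^{-2}$ up to a power of $\log(1/\varepsilon)$.

Upper bounds of order $\varepsilon^{-2}$ are standard for methods of this kind (Journée, Nesterov, Richtárik, & Sepulchre, 2010; Boumal, Absil, & Cartis, 2019). They are sharp over the class of all functions with a Lipschitz gradient (Cartis, Gould, & Toint, 2010; Carmon, Duchi, Hinder, & Sidford, 2020), even for randomized methods in fixed dimension ("Gradient descent is optimal," 2026). This does not decide the matter for orthomax criteria, which form a family with fewer than $k^4$ parameters. Indeed, Josz (2023) has shown that on a semialgebraic function with bounded gradient trajectories, the gradient method with a small constant step needs only $o(1/\varepsilon)$ iterations. Asymptotic rates for singular value and pairwise algorithms in related tensor problems are given by Li and Zhang (2019), Usevich, Li, and Comon (2020), and Hu and Ye (2023). In all these faster rates the constants depend on the problem. We know of no earlier lower bound like (2) for a rotation criterion.

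Two ideas are borrowed. The second upper bound in (2) uses a quantitative Sard theorem in the manner of Yomdin (1983), proved by the talweg method of D'Acunto and Kurdyka (2021). The lower bound uses repeated doubling of an angle. This is the mechanism of Nesterov's Chebyshev–Rosenbrock function, on which Jarre (2013) showed that descent paths need exponentially many line segments. The difficulty here is that a rotation criterion applies one and the same quartic form to every column of $T$, so that columns interact only through orthogonality. Under this restriction we must produce a number of doublings proportional to the dimension of $\mathcal M$. We must also produce them exactly, because the slope along the resulting ridge is exponentially small and a small error could create a local maximum.

We will prove the upper bound in section 2. Section 3 shows that every quartic form gives rise to an orthomax problem. The ridge is built in section 4 and followed in section 5. Section 6 gives the lower bounds for the BSV and pairwise algorithms.

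## 2. An Upper Bound for the BSV Algorithm

The derivative of $f(e^{\tau\Omega}T)$ at $\tau=0$, for skew-symmetric Ω, is $(\mathrm{skm}(GT'),\Omega)$. We call $\mathrm{skm}(GT')$ the skew gradient. Its norm is $v(T)$, so $v(T)$ is the largest slope of $f$ along $\mathcal M$ at $T$. For another function $F$ on $\mathcal M$ we write $v_F$ for the same quantity.

Let $\mathrm E$ denote the mean over the rows of $A$. On $\mathcal M$ we have $0\le f\le1/4$. Also $\|G\|\le1$, because $G$ is the mean of the outer products of the rows of $A$ with the vectors $(\lambda_{ir}(\lambda_{ir}^2-\gamma\mathrm E\lambda_{ir}^2))_r$, which have length at most one. If a column $x$ of length at most one moves in a direction $h$, and $y=Ax$, $z=Ah$, the second derivative of its term in (1) is

$$3\mathrm E y^2z^2-2\gamma(\mathrm E yz)^2-\gamma\,\mathrm E y^2\,\mathrm E z^2 .$$

This lies between $-\gamma\|h\|^2$ and $3\|h\|^2$. Hence on $\mathcal M$ the gradient has Lipschitz constant 3 and the skew gradient has Lipschitz constant 4. Moreover, when $\alpha\ge\gamma$,

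$$f(\tilde T)-f(T)\ge(G,\tilde T-T)-\tfrac\alpha2\|\tilde T-T\|^2=(G+\alpha T,\tilde T-T).$$

The right side does not increase if $\tilde T$ is replaced by $e^{\tau\Omega}T$, where Ω is the skew gradient. Since the spectral norm of $G+\alpha T$ is at most $1+\alpha$, it is then at least $\tau v^2-\frac12\tau^2(1+\alpha)v^2$. Taking $\tau=1/(1+\alpha)$ gives

$$f(\tilde T)-f(T)\ge\frac{v(T)^2}{2(1+\alpha)}.\tag{3}$$

Thus $N\le(1+\alpha)/(2\varepsilon^2)$.

For the other bound we use the fact that $f$ takes few values where its slope is small. The following is proved in the Appendix.

*Lemma 1.* Let $K=4k^2\,7^{k^2}2^{k(k+1)/2}$. For every $\delta>0$ the set $\{f(T):T\in\mathcal M,\ v(T)\le\delta\}$ has Lebesgue measure at most $K\delta$.

Suppose an iterate $T$ has $\delta\le v(T)<2\delta$. Move a distance $\delta/8$ along $e^{\tau\Omega}T$. The skew gradient changes by at most $\delta/2$, so $v$ stays below $3\delta$ and $f$ rises by at least $\delta^2/16$. Hence the interval

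$$\Big(f(T),\ f(T)+\frac{\delta^2}{16(1+\alpha)}\Big)$$

consists of values taken where $v\le3\delta$. By (3), these intervals are disjoint for different iterates. Lemma 1 shows that there are at most $48K(1+\alpha)/\delta$ such iterates. Summing over $\delta=\varepsilon,2\varepsilon,4\varepsilon,\dots$ gives $N\le96K(1+\alpha)/\varepsilon$. Since $96K\le2^{4k^2}$ for $k\ge5$, the upper bound in (2) holds for all such $k$ and all $\varepsilon>0$.

## 3. Loading Matrices with a Prescribed Criterion

For a quartic form $q$ on $\mathbb R^k$, let $\|q\|$ be the Frobenius norm of its symmetric coefficient array. Let $q[T]$ be the sum of $q(x)$ over the columns $x$ of $T$. The next lemma, also proved in the Appendix, allows us to design $q$ without regard to $A$.

*Lemma 2.* Let $k\ge4$ and $\|q\|\le k^{-4}$. There is a matrix $A$ with $p\le64k^{10}$ rows, all of unit length, and with $A'A=(p/k)I$, such that for every γ in $[0,1]$

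$$f(T)=\text{const}+\frac{q[T]}{4p}\tag{4}$$

on $\mathcal M$. For this $A$, every BSV step with $\alpha\ge0$ satisfies

$$f(\tilde T)-f(T)\ge\frac{1+\alpha}{4k^2}\|\tilde T-T\|^2.\tag{5}$$

Because the rows have unit length, Kaiser's normalization leaves these matrices unchanged.

## 4. A Criterion with a Long Ridge

From here on $k\ge34$. We write $X\lesssim Y$ when $X\le k^CY$ for an absolute constant $C$, and $O^*(Y)$ for a quantity whose norm is $\lesssim Y$. Several thresholds will be chosen as negative powers of $k$. The exponents in the estimates used to choose a threshold never depend on that threshold.

The plan is to store $n^2$ complex numbers of modulus one in $T$, where $n$ is proportional to $k$. We call them gears. A penalty makes each gear the square of the one before it, and a small reward is offered for turning one gear. To collect the reward, an ascent method must turn the last gear exponentially many times.

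### 4.1. Coordinates

Let $n=\lfloor(k-12)/22\rfloor$, $m=11n+6$, and $\kappa=4n$. Split $x\in\mathbb R^k$ into $u\in\mathbb R^m$, $y\in\mathbb R^m$, and $k-2m$ padding coordinates. Split $y$ into the following four blocks, where a complex coordinate stands for two real ones.

| Block $i$ | Size $m_i$ | Real tags | Complex coordinates | Slack coordinates |
|---|---|---|---|---|
| 1 | $4n+2$ | $a_1,\dots,a_n$ | $z_0,\dots,z_n$ | $n$ |
| 2 | $4n+2$ | $b_1,\dots,b_n$ | $w_0,\dots,w_n$ | $n$ |
| 3 | $n$ | $c_1,\dots,c_n$ | none | none |
| 4 | $2n+2$ | none | $\xi_0,\dots,\xi_n$ | none |

Blocks 1 and 2 will hold two copies of the gears. Block 3 fixes their scale, and block 4 passes an angle from one group of columns to the next.

Let $g$ range over the group of four diagonal matrices that multiply the blocks by the signs

$$(g_1,g_2,g_3,g_4)=(1,1,1,1),\ (1,-1,1,-1),\ (1,1,-1,-1),\ (1,-1,-1,1).$$

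Note that $\sum_gg_ig_j=0$ for $i\ne j$. Index the $m$ coordinates of $u$ by labels μ of two kinds. The active labels are $(r,g)$ with $1\le r\le n$. The idle labels are $(i,s)$ with $1\le i\le4$ and $n<s\le m_i$.

Let $V$ be a block diagonal orthogonal $m$ by $m$ matrix, and let $V_{is}\in\mathbb R^m$ be the $s$-th of its columns belonging to block $i$. For $r\le n$ put

$$y_r=V_{1r}+V_{2r}+V_{3r}+V_{4r}.$$

Put $y_\mu=gy_r/2$ for $\mu=(r,g)$, and $y_\mu=V_{is}$ for $\mu=(i,s)$. The $y_\mu$ are orthonormal. Let $T(V)$ be the orthogonal matrix whose columns, in a fixed order, are the $2m$ vectors

$$(\pm e_\mu,\ y_\mu,\ 0)/\sqrt2\tag{6}$$

and the unit vectors of the padding coordinates. Here $e_\mu$ is a unit coordinate vector.

Since $T(V)=\mathrm{diag}(I,V,I)\,T(I)$, these matrices form a compact submanifold $\mathcal N$ of $\mathcal M$. Call a skew-symmetric matrix *tangential* if it has the form $\mathrm{diag}(0,\Omega,0)$ with Ω block diagonal. Call it *transverse* if it is orthogonal to all tangential matrices.

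### 4.2. The Penalty and the Reward

For $1\le r\le n$ let $\mathcal L_r$ be the following list of linear forms in $y$, where $\mathrm i=\sqrt{-1}$:

$$\begin{gathered}a_s,\ b_s,\ c_s\quad(s\ne r),\qquad \kappa a_r-c_r,\qquad\kappa b_r-c_r,\\ z_j-w_j\quad(0\le j\le n),\qquad \xi_s\quad(s\ne r-1,r),\\ \kappa z_0-(1+\mathrm i)\xi_{r-1},\qquad\kappa z_n-(1-\mathrm i)\xi_r.\end{gathered}\tag{7}$$

With $a=\sum a_r$ and $b=\sum b_r$, let $\mathcal Q$ be the list of quadratic forms

$$z_j\bar w_j-ab\quad(0\le j\le n),\qquad z_jb-z_{j-1}w_{j-1}\quad(1\le j\le n).\tag{8}$$

Each form in $\mathcal Q$ is bilinear in blocks 1 and 2. By the *residuals* we mean the following quadratic forms in $x$.

(R1) The products $u_\mu u_\nu$ for $\mu\ne\nu$, the form $\|u\|^2-\|y\|^2$, and the product of each padding coordinate with each other coordinate of $x$.

(R2) For each idle label $(i,s)$, the product of $u_{(i,s)}$ with each coordinate of $y$ outside block $i$.

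(R3) For each active label $(r,g)$, the forms $u_{(r,g)}\lambda(gy)$ with λ in $\mathcal L_r$.

(R4) The forms in $\mathcal Q$.

The penalty $D(T)$ is the sum of the squared moduli of all residuals at all columns of $T$. On $\mathcal N$ the residuals (R1) and (R2) vanish, and (R3) and (R4) vanish except on columns with active labels. Substituting (6) gives

$$D(T(V))=\sum_{r=1}^n\Big[\frac12\sum_{\lambda\in\mathcal L_r}|\lambda(y_r)|^2+\frac18\sum_{\chi\in\mathcal Q}|\chi(y_r)|^2\Big].\tag{9}$$

For $l=(r-1)n+j$ with $1\le r,j\le n$, let $\zeta_l(y)=\kappa c_rz_j$. The gear $Z_l(T)$ is $8\zeta_l$ evaluated at the $y$ part of the column of $T$ in the position with label $(r,I)$ and sign $+$. Thus $Z_l(T(V))=\zeta_l(y_r)$.

Fix an integer $L$ with $0\le L<n^2$, put $l_0=n^2-L$, and let $r_0$ be the value of $r$ belonging to $l_0$. The reward $J(T)$ is the sum over the columns of $T$ of

$$2\sum_gu_{(r_0,g)}^2\,\mathrm{Im}\,\zeta_{l_0}(gy).$$

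On $\mathcal N$ we have $J=\mathrm{Im}\,Z_{l_0}$. For $0<\eta\le1$ our criterion is

$$F=\eta J-D.\tag{10}$$

It has the form $q[T]$ with $\|q\|\lesssim1$. The residuals, $D$, $J$, the gears, and their derivatives up to third order in unit directions are all $O^*(1)$ on $\mathcal M$.

The starting value $T^*=T(V^*)$ is defined as follows. In $y_r$ let

$$c_r=1,\quad a_r=b_r=z_j=w_j=1/\kappa\ \ (0\le j\le n),\quad\xi_{r-1}=\frac{1-\mathrm i}2,\quad\xi_r=\frac{1+\mathrm i}2,$$

and let the other tags and the other $\xi_s$ be zero. This gives $n$ orthonormal vectors in each of blocks 3 and 4. In block 1 or 2, the specified entries form a matrix $B$ with $n$ columns and $\|B\|^2=n(n+2)/\kappa^2\le3/16$. Taking $(I-B'B)^{1/2}$ for the slack entries makes these columns orthonormal as well. Complete each block to an orthogonal matrix. Then $D(T^*)=J(T^*)=0$, and every gear equals one at $T^*$.

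### 4.3. Properties of the Ridge

We need two lemmas, whose proofs are in the Appendix. The first describes the criterion on $\mathcal N$.

*Lemma 3.* There is an absolute constant $C$ such that the following hold when $S\in\mathcal N$ and $d=D(S)^{1/2}\le k^{-C}$.

(a) $|Z_l(S)|=1+O^*(d)$ for all $l$, and $Z_{l+1}(S)=Z_l(S)^2+O^*(d)$ for $l<n^2$.

(b) $v_F(S)\gtrsim\eta\,2^{-L}\,|\mathrm{Re}\,Z_{l_0}(S)|$.

The second says that leaving $\mathcal N$ lowers the criterion and cannot remove the slope.

*Lemma 4.* There is an absolute constant $C$ such that the following hold with $\delta=k^{-C}$. Let $\eta\le\delta$, let $S\in\mathcal N$ have $D(S)\le\delta$, let $W$ be transverse with $\|W\|\le\delta$, and let $T=e^WS$. Then

(a) $\|W\|^2\lesssim F(S)-F(T)$,

(b) $v_F(T)\ge v_F(S)/2$.

## 5. Ascent along the Ridge

Let $\rho=k^{-C_1}$. We say that $T$ is *on the ridge* if $T=e^WS$, where $S\in\mathcal N$, $D(S)\le\rho^2$, and $W$ is transverse with $\|W\|\le\rho$.

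*Theorem 2.* Let $C_1$ be a sufficiently large absolute constant and let $\eta\le\rho^3$. Suppose $T_0,\dots,T_t$ in $\mathcal M$ satisfy

$$\|T_0-T^*\|\le\eta,\qquad F(T_{s+1})\ge F(T_s),\qquad\|T_{s+1}-T_s\|\le\rho.$$

Then every $T_s$ is on the ridge, and

$$\text{either}\quad v_F(T_t)\gtrsim\eta\,2^{-L}\quad\text{or}\quad\sum_{s<t}\|T_{s+1}-T_s\|\gtrsim2^L.\tag{11}$$

*Proof.* Put $T_{-1}=T^*$, which is on the ridge. Suppose $T_{s-1}$ is on the ridge. Then $T_s$ is within $2\rho$ of a point of $\mathcal N$ at which $D\le\rho^2$. Let $S_s$ be a point of $\mathcal N$ nearest to $T_s$ in geodesic distance. A shortest geodesic meets $\mathcal N$ orthogonally, so $T_s=e^WS_s$ with $W$ transverse and $\|W\|\le4\rho$. The residuals are Lipschitz, so $D(S_s)\lesssim\rho^2$, and Lemma 4 applies when $C_1$ is large.

Since $F(T^*)=0$, we have $F(T_s)\ge F(T_0)=O^*(\eta)$. Lemma 4(a) therefore gives

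$$D(S_s)+\|W\|^2\lesssim D(S_s)+F(S_s)-F(T_s)=\eta J(S_s)-F(T_s)\lesssim\eta\le\rho^3 .$$

For large $C_1$ the left side is at most $\rho^2$. By induction every $T_s$ is on the ridge.

By Lemma 3(a), at each $T_s$ the gears have modulus $1+O^*(\rho)$ and satisfy $Z_{l+1}=Z_l^2+O^*(\rho)$. Define the argument $\theta_l$ of $Z_l$ along the sequence by starting from zero at $T^*$ and always choosing the value nearest the previous one. A step of length σ changes $\theta_l$ by $O^*(\sigma)$.

For large $C_1$, the number $\theta_{l+1}-2\theta_l$ is always within 0.1 of a multiple of $2\pi$, and it changes by at most 0.3 in a step. It starts at zero, so it stays in $[-0.1,0.1]$. Consequently

$$|\theta_{n^2}-2^L\theta_{l_0}|\le0.1\cdot2^L .$$

If $|\theta_{l_0}|\le1$ at $T_t$, then $\mathrm{Re}\,Z_{l_0}(S_t)\ge\cos1+O^*(\rho)\ge1/2$. Lemmas 3(b) and 4(b) give the first alternative in (11). Otherwise $|\theta_{n^2}|\ge0.9\cdot2^L$ at $T_t$, while $|\theta_{n^2}|\le0.1$ at $T_0$. This gives the second alternative. □

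## 6. Lower Bounds for the BSV and Pairwise Algorithms

A step of the pairwise algorithm (Kaiser, 1958) chooses two columns and rotates them through the angle in $[-\pi/4,\pi/4]$ that maximizes $f$. We allow any rule for choosing the pair. Part (b) of the following theorem contains the lower bound in Theorem 1.

*Theorem 3.* There is an absolute constant $C$ with the following property. Let $k\ge34$, $0<\varepsilon\le k^{-C}$, and

$$R=\min\{1/\varepsilon,\ 2^{k^2/500}\}.$$

There is a loading matrix with $k$ columns and at most $64k^{10}$ rows, all of unit length, for which (a), (b), and (c) hold for every γ in $[0,1]$ and every sequence $T_0,\dots,T_t$ in $\mathcal M$ with $\|T_0-I\|\le k^{-C}R\varepsilon$ and $v(T_t)<\varepsilon$.

(a) If $f$ never decreases along the sequence and no step is longer than $k^{-C}$, the steps have total length at least $k^{-C}R$.

(b) If the steps are BSV steps whose parameters, which may vary, are all at least $\alpha\ge0$, then $t\ge(1+\alpha)k^{-C}R/\varepsilon$.

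(c) If the steps are pairwise steps, then $t\ge k^{-C}R/\varepsilon$.

*Proof.* Write $F=q[T]$ and apply Lemma 2 to $q(T^*x)$ divided by a suitable fixed power of $k$. Then

$$f(T)=\text{const}+F(T^*T)/K_0,\qquad1\le K_0\lesssim1 .$$

We will apply Theorem 2 to the sequence $T^*T_s$, whose steps have the same lengths as those of $T_s$. There is an absolute $C_2$, independent of $L$ and η, such that the first alternative in (11) implies $v(T_t)\ge k^{-C_2}\eta2^{-L}$.

Take $C_1$ large enough for Theorem 2 and for the two step length estimates below. Put

$$\eta=k^{C_2}2^L\varepsilon,$$

where $L$ is the largest integer in $[0,n^2-1]$ for which $\eta\le\rho^3$. It exists when $C$ is large. Since $n\ge(k-33)/22$, the difference $n^2-1-k^2/500$ is bounded below. Hence

$$2^L\gtrsim R,\qquad\eta\gtrsim R\varepsilon .$$

In particular $\|T_0-I\|\le\eta$ when $C$ is large. The assumption $v(T_t)<\varepsilon$ excludes the first alternative in (11). So for a monotone sequence with steps no longer than ρ,

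$$\sum_{s<t}\|T_{s+1}-T_s\|\gtrsim2^L.\tag{12}$$

This proves (a).

We have $F\le\eta J\lesssim\eta$ everywhere, and $F=O^*(\eta)$ at the start. Thus the total increase of $F$, and of $f$, is $\lesssim\eta$. For BSV steps, (5) shows that the sequence is monotone and that

$$\sum_{s<t}\|T_{s+1}-T_s\|^2\lesssim\frac\eta{1+\alpha}.\tag{13}$$

Each step is therefore $\lesssim\rho^{3/2}$, and hence at most ρ. So (12) holds, and the Cauchy–Schwarz inequality gives

$$t\gtrsim\frac{(1+\alpha)4^L}{\eta}\gtrsim\frac{(1+\alpha)R}{\varepsilon}.$$

This proves (b).

For (c), suppose the current point is on the ridge. As a function of the angle φ of a planar rotation, $F$ is a trigonometric polynomial of degree at most four with period $\pi/2$. Hence it equals

$$\text{const}+M\cos4(\varphi-\varphi_0),\qquad M\ge0,\quad|\varphi_0|\le\pi/4 .$$

Rotating any two columns of a matrix in $\mathcal N$ through $\pi/4$ makes $D\ge1/16$. There are three cases. If the columns have different labels μ and ν, then $|u_\mu u_\nu|=1/4$ afterward. If they have the same label, then $\|u\|^2-\|y\|^2=\pm1$. If one is a padding column, the squared residuals (R1) containing its coordinate sum to at least $1/4$.

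It follows that $F$ varies by at least $1/16+O^*(\rho)$ as φ varies, and so $M\ge1/40$. The pairwise step increases $F$ by $M(1-\cos4\varphi_0)\ge2M\varphi_0^2$, and its squared length is at most $2\varphi_0^2$. Its squared length is thus at most 40 times the increase in $F$. As before, its length is at most ρ, and by Theorem 2 the next point is on the ridge. By induction this holds at every step. We obtain (12), and (13) with $\alpha=0$, and (c) follows in the same way as (b). □

## 7. Discussion

For orthomax rotation with $\alpha\ge\gamma$, Jennrich's convergence theorem can be strengthened to the uniform bound on the right of (2). In the range covered by Theorem 1, only a polynomial factor in $k$ and the constant multiplying $k^2$ can be improved. The dependence on α is also exact, which makes precise his remark that an unnecessarily large α may slow the algorithm.

Slowness of order $1/\varepsilon$ needs only a nearly flat criterion. Slowness of order $1/\varepsilon^2$ needs a long path, and Theorem 3(a) shows that the long path is a property of the loading matrix. It cannot be avoided by varying $\alpha\ge0$, by changing to the pairwise algorithm, or by any monotone method whose steps are short. Nor does it depend on an exactly symmetric start. When $\varepsilon\ge2^{-k^2/500}$, the slow starting values fill a ball whose radius is a fixed negative power of $k$.

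Our constants are large, and the results do not conflict with the good performance Jennrich observed with ten factors. We have not shown that the examples are slow from a random start, and we prove nothing about methods that may take long steps. Finding the correct constant between $1/500$ and 4 in (2) is also open.

## 8. Appendix

### 8.1. Nearly Stationary Values

We prove Lemma 1. Let $w(T)=\|\mathrm{skm}(T'G)\|^2$, a polynomial of degree at most 8 in the entries of $T$. For $T$ in $\mathcal M$, real λ, and symmetric $Y$, let

$$\Phi(T,\lambda,Y)=\nabla w(T)-\lambda\nabla f(T)-TY .$$

This maps a manifold of dimension $k^2+1$ into the $k$ by $k$ matrices. By Sard's theorem it has a regular value $B$ with $2\sqrt k\|B\|\le3\delta^2$. Then $\mathcal K=\Phi^{-1}(B)$ is a smooth curve, possibly empty or disconnected.

Fix an entry $T_{ij}$. Almost every τ in $[-1,1]$ is a regular value of $T_{ij}$ on $\mathcal K$. For such τ, the points of $\mathcal K$ with $T_{ij}=\tau$ are nonsingular solutions of the square polynomial system

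$$\Phi=B,\qquad T'T=I,\qquad T_{ij}=\tau .$$

This system has $k^2$ equations of degree at most 7, $k(k+1)/2$ equations of degree 2, and one linear equation. By Bézout's theorem it has at most $7^{k^2}2^{k(k+1)/2}$ nonsingular solutions. Integrating over τ and summing over the entries gives

$$\int_{\mathcal K}\|dT\|\le K/2 .$$

Now let $c$ be a regular value of $f$ on $\mathcal M$ that is taken at a point where $v\le\delta$. Let $T$ minimize $w(T)-(B,T)$ over the level set $f=c$ in $\mathcal M$. By the Lagrange multiplier rule, $(T,\lambda,Y)\in\mathcal K$ for some λ and $Y$. Also

$$w(T)\le\delta^2+2\sqrt k\|B\|\le4\delta^2 .$$

Thus almost every value in the set of Lemma 1 is taken on the part of $\mathcal K$ where $v\le2\delta$. On that part $|df|\le2\delta\|dT\|$, so these values have measure at most $K\delta$. □

### 8.2. Constructing the Loading Matrix

We prove Lemma 2. Write $q=h+\|x\|^2q_2$, where $h$ is harmonic and $q_2$ is quadratic. The coefficient array of $h$ is traceless, so the two terms are orthogonal and $\|h\|\le\|q\|$. On $\mathcal M$, the difference $q[T]-h[T]$ is the trace of $q_2$, a constant.

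The harmonic quartic forms make up a space of dimension $d_4<k^4$ on which the orthogonal group acts irreducibly (Atkinson & Han, 2012, chap. 2). For an orthonormal pair $P=(p_1,p_2)$ let

$$h_P(x)=\mathrm{Re}\,(p_1'x+\mathrm i\,p_2'x)^4 .$$

This form is harmonic, and $\|h_P\|^2=8$. The mean of the operator $h\mapsto(h,h_P)h_P$ over uniformly distributed $P$ is symmetric, commutes with the group, and has trace 8. By irreducibility it is $8/d_4$ times the identity.

Hence $h$ is the mean of $(d_4/8)(h,h_P)h_P$, and the coefficient of $h_P$ here is at most $1/2$ in absolute value. By Carathéodory's theorem,

$$h=\sum_{j=1}^{d_4+1}\sigma_jh_{P_j},\qquad|\sigma_j|\le1/2 .\tag{14}$$

Next we need a list of rows whose criterion is constant. There is a list of $M\le16k^4$ sign vectors $s\in\{-1,1\}^k$ in which any four coordinates are independent and uniform. To obtain one, take a field of characteristic two with at least $k$ and fewer than $2k$ elements, evaluate all polynomials of degree at most three at $k$ distinct points, and apply a nontrivial additive character. The mean of $(s'x)^4$ over this list is $3\|x\|^4-2\sum x_i^4$.

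Take each $s/\sqrt k$ as a row $k^2$ times, and each unit coordinate vector $2M$ times. This gives $p_0=Mk(k+2)$ unit rows $A_i$ with

$$\sum(A_ix)^4=\frac{3p_0}{k(k+2)}\|x\|^4,\qquad\sum(A_ix)^2=\frac{p_0}k\|x\|^2 .\tag{15}$$

The list contains an orthonormal pair. It can therefore be rotated to contain any given orthonormal pair, and (15) still holds.

Let $P(\varphi)$ be the pair $P$ turned through the angle φ in its own plane, and let $x_P$ be the projection of $x$ on that plane. The four vectors of $P(\varphi)$ and $P(-\varphi)$ contribute $2\|x_P\|^2$ to the sum of squares, and

$$\tfrac32\|x_P\|^4+\tfrac12\cos(4\varphi)\,h_P(x)$$

to the sum of fourth powers.

For each term in (14), take two rotated copies of the list, containing $P_j(\pi/8)$ and $P_j(-\pi/8)$ respectively. Replace these two pairs by $P_j(\varphi_j)$ and $P_j(-\varphi_j)$, where $\cos4\varphi_j=2\sigma_j$. This adds $\sigma_jh_{P_j}$ to the sum of fourth powers and leaves the sum of squares unchanged. Let $A$ consist of all the resulting rows. Then $p=2(d_4+1)p_0\le64k^{10}$ and $A'A=(p/k)I$. For every matrix $X$ with columns $x_r$,

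$$f(X)=\frac\beta4\sum_r\|x_r\|^4+\frac{h[X]}{4p},\qquad\beta=\frac3{k(k+2)}-\frac\gamma{k^2}\ge\frac1{k^2}.$$

This gives (4).

On $\mathcal M$ we have $G=\beta T+G_1$, where $G_1$ is the gradient of $h[X]/(4p)$. Since $(G+\alpha T,\tilde T-T)\ge0$,

$$(G_1,\tilde T-T)\ge\tfrac12(\alpha+\beta)\|\tilde T-T\|^2 .$$

On the segment from $T$ to $\tilde T$ the columns have length at most one. There the second derivative of $h[X]/(4p)$ in a unit direction is at most $3\|h\|/p\le1/(2k^2)$ in absolute value. Taylor's theorem now gives (5). □

### 8.3. Showing That the Gears Turn Together

We prove Lemma 3. Let $S=T(V)$. By (9), every form in $\mathcal L_r$ or $\mathcal Q$ is $O^*(d)$ at $y_r$. Since $V_{3r}$ has unit length, there is a sign $E_r=\pm1$ such that at $y_r$

$$\kappa a_r,\ \kappa b_r,\ c_r=E_r+O^*(d),\qquad a_s,\ b_s,\ c_s=O^*(d)\quad(s\ne r).\tag{16}$$

Also $w_j=z_j+O^*(d)$ there. Let $\zeta_{rj}$ be the value of $\kappa c_rz_j$ at $y_r$, for $0\le j\le n$. Then (8) gives

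$$|\zeta_{rj}|=1+O^*(d),\qquad\zeta_{rj}=\zeta_{r,j-1}^2+O^*(d)\quad(j\ge1).$$

It remains to connect $y_r$ to $y_{r+1}$. The vectors $V_{4r}$ and $V_{4,r+1}$ are orthogonal, and by (7) the only coordinate that can be appreciable in both is $\xi_r$. Thus $\xi_r(y_{r+1})\overline{\xi_r(y_r)}$ has real part $O^*(d)$. By the last line of (7),

$$\kappa^2z_0(y_{r+1})\overline{z_n(y_r)}=2\mathrm i\,\xi_r(y_{r+1})\overline{\xi_r(y_r)}+O^*(d).$$

This number is real up to $O^*(d)$ and has modulus $1+O^*(d)$. Hence $\zeta_{r+1,0}=\pm\zeta_{rn}+O^*(d)$, and so $\zeta_{r+1,1}=\zeta_{rn}^2+O^*(d)$. This proves (a).

For (b) we construct a tangential direction along which the derivative of $D$ is exactly zero. In $y_r$, keep the tags fixed and turn $z_j$ and $w_j$ about the origin with angular velocity $2^{(r-1)n+j-l_0}$. In every column of block 4, turn $\xi_s$ with angular velocity $2^{sn-l_0}$. All these angular velocities are at most $2^L$.

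Each form in (7) or (8), evaluated at $y_r$, is either fixed or a sum of terms turning at a common rate. Its squared modulus therefore has derivative zero, and by (9) so has $D$. The gear $Z_{l_0}$ turns at unit rate, so $J$ has derivative $\mathrm{Re}\,Z_{l_0}(S)$.

We must check that these velocities are compatible with orthogonality. In block 4 they are given by a skew-symmetric matrix, and block 3 does not move. In block 1, let $X$ consist of the first $n$ columns of the block. Let $H$ be its $n$ slack rows and $B$ its other rows. The velocity $\dot B$ has been prescribed. By the estimates above,

$$\|B\|^2=n(n+2)/\kappa^2+O^*(d)\le1/4 ,$$

so the eigenvalues of $H'H=I-B'B$ are at least $3/4$. Put $\dot H=-(H')^{-1}B'\dot B$. Then $X'\dot X=0$, and the skew-symmetric matrix $\dot XX'-X\dot X'$ maps $X$ to $\dot X$. Block 2 is treated in the same way. Neither (9) nor $J$ on $\mathcal N$ involves the slack coordinates or the columns $V_{is}$ with $s>n$.

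We have found a tangential matrix of norm $\lesssim2^L$ along which $F$ has derivative $\eta\,\mathrm{Re}\,Z_{l_0}(S)$. This proves (b). □

### 8.4. Showing That the Transverse Slope Is Zero

The proof of Lemma 4 takes this and the next two subsections. We first show that the skew gradient of $F$ is tangential at every $S$ in $\mathcal N$.

Consider orthogonal maps $P$ of $\mathbb R^k$ of two kinds. The first kind changes the sign of one coordinate of $u$ or of one padding coordinate. The second kind, for a given $g$, replaces $y$ by $gy$ and each $u_{(r,g')}$ by $u_{(r,gg')}$.

Each such $P$ permutes the residuals up to sign and preserves the form defining $J$. Thus $F(PT)=F(T)$. By (6), each $P$ also permutes the columns of $S$ up to sign. Since $F$ is unaffected by column permutations and sign changes,

$$F(e^{P\Omega P'}S)=F(Pe^\Omega P'S)=F(e^\Omega S)$$

for all skew-symmetric Ω. The skew gradient at $S$ therefore commutes with every $P$. Commuting with the first kind makes its rows and columns outside $y$ zero. Commuting with the second kind makes the remaining part block diagonal. Hence it is tangential.

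### 8.5. Showing That the Transverse Curvature Is Positive

Let $S=T(V)$, let $d=D(S)^{1/2}$ be below a sufficiently small fixed power of $k$, and let $W$ be transverse. We show that

$$\frac{d^2}{d\tau^2}D(e^{\tau W}S)\Big|_{\tau=0}\gtrsim\|W\|^2.\tag{17}$$

Let σ be the norm of the vector of first derivatives of all residuals at all columns. The left side of (17) is $2\sigma^2+O^*(d\|W\|^2)$. It is therefore enough to show that $\|W\|\lesssim\sigma$.

A column $x$ has velocity $\dot x=Wx$, which is orthogonal to $x$. At a column (6), the derivative of $u_\mu u_\nu$ is $\pm\dot u_\nu/\sqrt2$, and that of $\|u\|^2-\|y\|^2$ is $4u'\dot u=\pm2\sqrt2\,\dot u_\mu$. For a padding coordinate $x_j$, the derivatives of the products $x_jx_l$ form a vector of length $|\dot x_j|$. At a padding column, these products give all the components of the velocity.

So the rows of $WS$ outside $y$ are $O^*(\sigma)$, and the same is true of $W$. By skew symmetry,

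$$W=\mathrm{diag}(0,\Omega,0)+O^*(\sigma),$$

where Ω is the part of $W$ acting on $y$. Its diagonal blocks are zero because $W$ is transverse. The derivatives of the residuals along $\mathrm{diag}(0,\Omega,0)$ are still $O^*(\sigma)$. From (R2) and (R3),

$$\Omega V_{is}=O^*(\sigma)\quad(s>n),\qquad\lambda(g\Omega g\,y_s)=O^*(\sigma)\quad(s\le n,\ \lambda\in\mathcal L_s).\tag{18}$$

Put $\omega(ir,js)=V_{ir}'\Omega V_{js}$ and $e=\sigma+d\|\Omega\|$. The array ω is skew-symmetric and is zero when $i=j$. By the first part of (18), it is $O^*(\sigma)$ when $r>n$ or $s>n$.

Now let $r,s\le n$. By (16), the values of $\kappa a_r$, $\kappa b_r$, and $c_r$ at $g\Omega g\,y_s$ are

$$E_r\sum_jg_ig_j\,\omega(ir,js)+O^*(e)\tag{19}$$

for $i=1,2,3$ respectively.

If $r\ne s$, each of these values is $O^*(\sigma)$ by (18). Multiplying by $g_ig_j$ and averaging over $g$ gives $\omega(ir,js)=O^*(e)$ for $i\le3$ and all $j$. Skew symmetry gives the case $i=4$.

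If $r=s$, then (18) says that the three values (19) agree up to $O^*(\sigma)$ for every $g$. Write $\omega_{ij}=\omega(ir,jr)$, and note that $g_1g_2g_3g_4=1$. Multiplying in turn by $g_1g_2$, $g_1g_3$, and $g_2g_3$ and averaging over $g$ gives, up to $O^*(e)$,

$$\omega_{12}=\omega_{21}=\omega_{34},\qquad\omega_{13}=\omega_{24}=\omega_{31},\qquad\omega_{14}=\omega_{23}=\omega_{32}.$$

Each chain contains an entry and its negative, so all these entries are $O^*(e)$.

We conclude that $\|\Omega\|\lesssim\sigma+d\|\Omega\|$. For small $d$ this gives $\|\Omega\|\lesssim\sigma$, and hence $\|W\|\lesssim\sigma$. This proves (17).

### 8.6. Completing the Proof of Lemma 4

Let $\phi(\tau)=F(e^{\tau W}S)$. By section 8.4, $\phi'(0)=0$. For $0\le\tau\le1$, the number $-\phi''(\tau)$ differs from the left side of (17) by $O^*((\eta+\|W\|)\|W\|^2)$. For small δ, therefore, $-\phi''(\tau)\gtrsim\|W\|^2$ on $[0,1]$. Integrating twice gives (a). Integrating once and using $|\phi'(1)|\le\|W\|v_F(T)$ gives

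$$\|W\|\lesssim v_F(T).\tag{20}$$

For (b) we may assume $v_F(S)>0$. Let Ω be the skew gradient at $S$ scaled to unit norm, and let

$$\psi(s,\tau)=F(e^{\tau W}e^{s\Omega}S).$$

Since Ω is tangential, $e^{s\Omega}S$ lies in $\mathcal N$. By section 8.4, $\psi_\tau(s,0)=0$ for all $s$, and hence $\psi_{s\tau}(0,0)=0$. Taylor's theorem gives

$$\psi_s(0,1)=v_F(S)+O^*(\|W\|^2).$$

The left side is a derivative of $F$ at $T$ in a unit direction, so it is at most $v_F(T)$. By (20) the error term is $O^*(\delta\,v_F(T))$, which for small δ is at most $v_F(T)$ in absolute value. Thus $v_F(S)\le2v_F(T)$. □
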